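# Sharp lower bounds for Poincaré constants of truncated log-concave measures – application to sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-based screening relies on Poincaré constants of truncated distributions. Roustant, Barthe and Iooss proved that truncation to an interval never increases this constant. For an even unimodal law and a symmetric interval of mass $p$, they proved that it is multiplied by at most $p^2$. We determine how far these bounds can be improved for log-concave measures.

In every dimension, restricting a log-concave measure to any set of mass $p$ multiplies its Poincaré constant by at least $(1+4\pi^2/\log^2(1-p))^{-1}$. The exponential distribution gives equality for every $p$. We also find the optimal factor for even log-concave laws and symmetric intervals on the line. Finally, we show that the logarithm of the Poincaré constant is uniformly continuous in total variation on log-concave measures, independently of the dimension. The optimal modulus is asymptotic to $4\pi^2/\log^2\delta$ as the distance $\delta$ tends to $0$.

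**Keywords:** Poincaré inequality, Spectral gap, Truncated distribution, Log-concave measure, Total variation, Derivative-based global sensitivity measures.

## 1 Introduction

### 1.1 Motivation

Consider a model $f$ with independent inputs $x_i\sim\mu_i$ and output variance $D$. Its total Sobol indices satisfy [8]
$$S_i^T\le C_P(\mu_i)\,\frac{\mathbb E(\partial_i f)^2}{D},\tag{1.1}$$
where $C_P$ denotes the Poincaré constant. An input can be discarded when the right-hand side is small. Input laws are commonly obtained by cutting the tails of a standard distribution, so one needs to know how this operation affects $C_P$.

Roustant, Barthe and Iooss [14, Lemmas 4–6] give three results about the normalized restriction $\mu_{|I}$ of a law on the line to an interval $I$:

- $C_P(\mu_{|I})\le C_P(\mu)$;
- $C_P(\mu_{|I})\to C_P(\mu)$ when $I$ increases to the support;
- $C_P(\mu_{|I})\le\mu(I)^2\,C_P(\mu)$ if $\mu$ is even and unimodal and $I$ is symmetric.

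This raises two questions. How much smaller than these upper bounds can the truncated constant be? And how fast is the convergence? The second question matters in practice, because the finite element method of [14] reaches unbounded supports only through this limit.

Some assumption is needed. The Cauchy law is even and unimodal, and its constant is infinite although its bounded truncations have finite constants. We assume log-concavity. This covers the uniform, normal, triangular, exponential and Gumbel laws, and hence all the inputs of the two case studies in [14].

### 1.2 Aim and plan

Our main result answers both questions, in every dimension. If $\mu$ is log-concave on $\mathbb R^n$ and $A$ is any Borel set with $\mu(A)=p\in(0,1)$, then
$$C_P(\mu_{|A})\ \ge\ \kappa(p)\,C_P(\mu),\qquad \kappa(p):=\Big(1+\frac{4\pi^2}{\log^2(1-p)}\Big)^{-1}.\tag{1.2}$$
The truncated exponential distribution, one of the examples solved in [14], gives equality for every $p$.

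Dimension-free comparisons up to numerical factors go back to E. Milman [11]. To our knowledge, the optimal factor was not known, nor was any dimension-free factor tending to $1$ as $p\to1$.

Section 2 gives the background and discusses earlier work. Section 3 proves (1.2). It also gives the optimal factor for even log-concave laws and symmetric intervals on the line, where the bound $\mu(I)^2$ of [14] turns out never to lose more than a factor $\pi^2$. Section 4 treats perturbations in total variation and weak Poincaré inequalities, with constants that are sharp asymptotically. Section 5 contains applications. Two technical proofs are given in the Appendix.

## 2 Background on Poincaré inequalities

### 2.1 Definitions

A *test function* is a smooth bounded function on $\mathbb R^n$ with bounded gradient. For a probability measure $\mu$, put $\mathcal E_\mu(f)=\int|\nabla f|^2d\mu$. The Poincaré constant $C_P(\mu)\in[0,\infty]$ is the least $C$ such that
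$$\mathrm{Var}_\mu(f)\le C\,\mathcal E_\mu(f)$$
for all test functions. If $\mu$ has a density, mollification extends the inequality to bounded Lipschitz functions.

We use three standard rules (see [1] and [14, Section 2.3]):

- the constant of a product is the maximum of the constants of its factors;
- a $K$-Lipschitz map multiplies the constant by at most $K^2$;
- multiplying the density by $e^\psi$ multiplies the constant by at most $e^{\sup\psi-\inf\psi}$.

A probability measure is *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ convex. We call it *regular* if moreover $V$ is finite and smooth, and $\nabla^2V$ is positive definite at every point.

For regular $\mu$, let $\mathcal F$ be the set of weakly differentiable $f:\mathbb R^n\to[0,1]$ with $\mathcal E_\mu(f)<\infty$. By cutting off and mollifying, each $f\in\mathcal F$ is a limit in the Sobolev space $H^1(\mu)$ of $[0,1]$-valued test functions. We write $\mathcal L=\Delta-\nabla V\cdot\nabla$.

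### 2.2 Exponential distributions

Let $\mu_e(dx)=e^{-x}\mathbf 1_{x>0}\,dx$ and $\mu_{de}(dx)=\frac12e^{-|x|}dx$. Both have Poincaré constant $4$. By [14, Proposition 5], for $0\le a<b$ and $\ell>0$,
$$C_P(\mu_{e\,|[a,b]})=\frac{4}{1+4\pi^2/(b-a)^2},\qquad C_P(\mu_{de\,|[-\ell,\ell]})=\frac4{1+4\omega^2},\tag{2.1}$$
where $\omega=\omega(\ell)$ is the unique solution in $(0,\pi/\ell)$ of
$$2\cot(\ell\omega)+1/\omega=0.\tag{2.2}$$

### 2.3 Earlier stability results

E. Milman [11, Theorems 1.7 and 5.5] proved that log-concave measures with a substantial overlap have comparable Cheeger constants $h$, independently of the dimension. Further transference principles are due to Milman [12] and to Barthe and Milman [3].

Cattiaux and Guillin obtained explicit constants. For log-concave $\mu$ and $\mu(A)=p>1/2$, they show that $h(\mu)\ge(2-1/p)\,h(\mu_{|A})$ [7, Proposition 2.30]. They also consider weak Poincaré inequalities in the sense of Röckner and Wang [13],
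$$\mathrm{Var}_\mu(f)\le C\,\mathcal E_\mu(f)+s\,(\sup f-\inf f)^2.\tag{2.3}$$
For log-concave $\mu$ and a single $s<1/6$, they deduce that $C_P(\mu)\le 64\log 2\,(1-6s)^{-2}\,C$ [7, Theorem 2.29].

These arguments reach $C_P$ through isoperimetry, which has an unavoidable cost. The product $h^2C_P$ equals $4/\pi^2$ for a uniform law on an interval and $4$ for $\mu_e$. Converting $C_P$ into $h$ and back by general inequalities therefore loses at least a factor $\pi^2$, even when $p\to1$. The recent work on the Kannan–Lovász–Simonovits conjecture (see [4]) likewise determines $C_P$ only up to a universal factor. Our proofs use neither isoperimetry nor that work.

### 2.4 Two standard tools

Let $\gamma_t=\mathcal N(0,t\,\mathrm{Id})$. The first lemma is proved in the Appendix.

**Lemma 1.** *Let $\mu$ be log-concave, $\nu$ any probability measure, and $t>0$.*

1. *The measure $\mu*\gamma_t$ is regular, and $C_P(\mu)\le\liminf_{t\to0}C_P(\mu*\gamma_t)$.*
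2. *If $\nu$ satisfies (2.3) with constants $(C,s)$, then $\nu*\gamma_t$ satisfies it with $(C+t,s)$. In particular $C_P(\nu*\gamma_t)\le C_P(\nu)+t$.*

The second is a classical Hardy inequality. It is a dual form of the Poincaré inequality with constant $4$ for the logistic law [2].

**Lemma 2.** *If $G$ is Lipschitz on $[0,1]$ and $G(0)=G(1)=0$, then*
$$\int_0^1\frac{G(t)^2}{t^2(1-t)^2}\,dt\le4\int_0^1G'(t)^2\,dt.$$

*Proof.* The function $r=\sqrt{t(1-t)}$ satisfies $r''/r=-1/(4r^4)$. Since $G^2r'/r$ tends to $0$ at both ends, an integration by parts gives
$$0\le\int_0^1(G'-Gr'/r)^2=\int_0^1G'^2+\int_0^1G^2\,r''/r.\qquad\square$$

## 3 Poincaré inequalities for restrictions

A Poincaré inequality on a set of mass $1-\varepsilon$ gives an inequality for $\mu$ with an error of order $\varepsilon$. That inequality says little about functions which vary only on a very small set. In Section 3.1 we use log-concavity to control such functions. In Section 3.2 we deduce an inequality without error on each window of quantiles of logistic length $\log(1/\varepsilon)$, and then average over the windows.

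### 3.1 A minimum principle

Casten and Holland [6] and Matano [10] proved that stable solutions of semilinear Neumann problems in convex domains are constant. We need the following weighted version, whose proof is theirs with a cutoff added.

**Lemma 3.** *Let $\mu$ be regular, and let $U\in C^\infty(\mathbb R)$ have a compactly supported derivative. Set $J_U(f)=\mathcal E_\mu(f)+\int U(f)\,d\mu$. Let $f\in\mathcal F$, and suppose that $t\mapsto J_U(f+t\varphi)$ has a local minimum at $0$ for every $\varphi\in C_c^\infty(\mathbb R^n)$. Then $f$ is constant.*

*Proof.* The first variation gives $\mathcal Lf=U'(f)/2$ in the weak sense, so $f$ is smooth by interior elliptic regularity. With $q=U''(f)/2$, the second variation gives
$$\mathcal E_\mu(\varphi)+\int q\varphi^2d\mu\ge0\qquad(\varphi\in C_c^\infty).\tag{3.1}$$
Differentiating the equation, we see that $f_i=\partial_if$ satisfies $\mathcal Lf_i=qf_i+(\nabla^2V\,\nabla f)_i$. For $\theta\in C_c^\infty$, an integration by parts gives
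$$\mathcal E_\mu(\theta f_i)=\int|\nabla\theta|^2f_i^2\,d\mu-\int\theta^2f_i\,\mathcal Lf_i\,d\mu.$$
Apply (3.1) to $\varphi=\theta f_i$ and sum over $i$:
$$\int\theta^2\langle\nabla^2V\,\nabla f,\nabla f\rangle\,d\mu\le\int|\nabla\theta|^2|\nabla f|^2d\mu.$$
Take $\theta=1$ on the ball of radius $R$, with $|\nabla\theta|\le1/R$. The right-hand side tends to $0$ as $R\to\infty$. Since $\nabla^2V$ is positive definite, $\nabla f=0$. $\square$

The next statement plays the role that concavity of the isoperimetric profile plays in [11].

**Proposition 1.** *Let $\mu$ be regular, $\sigma$ a probability measure with a density, $W$ a continuous function on $[0,1]$, and $c\in[0,1]$. Suppose that*
$$J_W(f)=\mathcal E_\mu(f)+\int W(f)\,d\mu$$
*is non-negative on the constants in $[0,c]$ and on all $f\in\mathcal F$ with $\int f\,d\sigma=c$. Then it is non-negative on $\mathcal F_c=\{f\in\mathcal F:\int f\,d\sigma\le c\}$.*

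*Proof.* Fix $\eta>0$. Choose $U\in C^\infty(\mathbb R)$, constant on $(-\infty,0]$ and on $[1,\infty)$, with $|U-W|\le\eta$ on $[0,1]$.

A minimizing sequence for $J_U$ on $\mathcal F_c$ is bounded in $H^1(\mu)$. By Rellich's theorem on balls, a subsequence converges almost everywhere and weakly in $H^1(\mu)$. By dominated convergence and lower semicontinuity, its limit $f$ belongs to $\mathcal F_c$ and is a minimizer.

If $\int f\,d\sigma=c$, then $J_U(f)\ge-\eta$ by hypothesis.

Otherwise, take $\varphi\in C_c^\infty$ and let $g_t=\min(1,\max(0,f+t\varphi))$. Since $|g_t-f|\le|t|\,\|\varphi\|_\infty$, we have $g_t\in\mathcal F_c$ for small $|t|$. This truncation leaves $U(f+t\varphi)$ unchanged and does not increase the gradient, so
$$J_U(f+t\varphi)\ge J_U(g_t)\ge J_U(f).$$
By Lemma 3, $f$ is a constant, which lies in $[0,c]$. Again $J_U(f)\ge-\eta$.

Thus $J_W\ge-2\eta$ on $\mathcal F_c$, and we let $\eta\to0$. $\square$

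### 3.2 Removing the error term

**Definition 1.** Let $C>0$ and $\varepsilon\in(0,1)$. A regular measure $\mu$ *satisfies $(P_{C,\varepsilon})$* if there is a probability measure $\sigma$ with a density such that, for every $f\in\mathcal F$, the inequality
$$\int(f-c)^2d\mu\le C\,\mathcal E_\mu(f)+\varepsilon\max(c,1-c)^2\tag{3.2}$$
holds with $c=\int f\,d\sigma$.

**Lemma 4.** *Assume $(P_{C,\varepsilon})$. Let $0<a<b<1$ satisfy $a\ge\varepsilon b$ and $1-b\ge\varepsilon(1-a)$. Then for every $f\in\mathcal F$ there is $c\in[0,1]$ such that*
$$\int(f-c)^2d\mu-a\,c^2-(1-b)(1-c)^2\le C\,\mathcal E_\mu(f).$$

*Proof.* Let $c_0=\sqrt\varepsilon/(1+\sqrt\varepsilon)$, so that $c_0<1/2$ and $c_0^2=\varepsilon(1-c_0)^2$. We first show that every $f\in\mathcal F$ satisfies (3.2) for some $c\in[c_0,1-c_0]$. This is immediate when $\int f\,d\sigma$ lies in that interval.

Consider
$$W(s)=\frac{c_0^2-(s-c_0)^2}{C}.$$
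It is non-negative on $[0,c_0]$, and (3.2) says that $J_W(f)\ge0$ when $\int f\,d\sigma=c_0$. By Proposition 1, $J_W(f)\ge0$ whenever $\int f\,d\sigma\le c_0$. For such $f$, this is (3.2) with $c=c_0$. If $\int f\,d\sigma\ge1-c_0$, the same fact applied to $1-f$ gives (3.2) with $c=1-c_0$.

It remains to compare the error terms. If $c_0\le c\le1/2$, then $c^2\ge\varepsilon(1-c)^2$, and so
$$ac^2+(1-b)(1-c)^2\ge(\varepsilon a+1-b)(1-c)^2\ge\varepsilon(1-c)^2.$$
If $1/2\le c\le1-c_0$, then $(1-c)^2\ge\varepsilon c^2$, and so
$$ac^2+(1-b)(1-c)^2\ge\big(a+\varepsilon(1-b)\big)c^2\ge\varepsilon c^2.\qquad\square$$

Averaging over the translates of a cutoff is a classical device in spectral theory, used for example by Lieb [9]. Here we apply it to the quantiles of a function, in the logistic coordinate.

**Proposition 2.** *If a regular measure $\mu$ satisfies $(P_{C,\varepsilon})$, then*
$$C_P(\mu)\le\Big(1+\frac{4\pi^2}{\log^2\varepsilon}\Big)C.$$

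*Proof.* Put $\ell=\log(1/\varepsilon)$, and let $u$ be a test function with $\int u\,d\mu=0$.

*Step 1: quantiles.* Let $F(s)=\mu(u\le s)$ and $Q(t)=\inf\{s:F(s)\ge t\}$. Under Lebesgue measure on $(0,1)$, the bounded function $Q$ has the law of $u$. Moreover $s<Q(t)$ if and only if $F(s)<t$. Hence, if $\psi$ is Lipschitz on $\mathbb R$, and $H$ is Lipschitz on $[0,1]$ with $H(0)=H(1)=0$, Fubini's theorem gives
$$\int_{\mathbb R}\psi'(s)\,H(F(s))\,ds=-\int_0^1\psi(Q(t))\,H'(t)\,dt.\tag{3.3}$$
The function $G(t)=-\int_0^tQ$ vanishes at $0$ and at $1$. Taking $\psi(s)=s$ and $H=G$, we get
$$\mathrm{Var}_\mu(u)=\int_0^1G'^2=\int_{\mathbb R}G(F(s))\,ds.\tag{3.4}$$

*Step 2: windows.* Let $\chi(y)=\sqrt{2/\ell}\,\sin(\pi y/\ell)$ on $[0,\ell]$, and $\chi=0$ elsewhere. Then
$$\int\chi^2=1,\qquad\int\chi\chi'=0,\qquad\int\chi'^2=\pi^2/\ell^2.$$
For $\alpha\in\mathbb R$ define
$$\chi_\alpha(t)=\chi\Big(\log\frac t{1-t}-\alpha\Big),\qquad H_\alpha=\chi_\alpha G,\qquad\psi_\alpha(s)=\int_{-\infty}^s\chi_\alpha(F(z))\,dz,$$
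with $\chi_\alpha(0)=\chi_\alpha(1)=0$. We have $\int\chi_\alpha(t)^2d\alpha=1$ for $0<t<1$. Therefore (3.4) and the chain rule give
$$\mathrm{Var}_\mu(u)=\iint\psi_\alpha'(s)\,H_\alpha(F(s))\,ds\,d\alpha,\qquad\int\mathcal E_\mu(\psi_\alpha\circ u)\,d\alpha\le\mathcal E_\mu(u).\tag{3.5}$$
The derivative of $\log\frac t{1-t}$ is $\frac1{t(1-t)}$. Expanding the square and using Lemma 2, we also get
$$\int\!\!\int_0^1H_\alpha'^2\,dt\,d\alpha=\int_0^1G'^2+\frac{\pi^2}{\ell^2}\int_0^1\frac{G^2}{t^2(1-t)^2}\le\Big(1+\frac{4\pi^2}{\ell^2}\Big)\mathrm{Var}_\mu(u).\tag{3.6}$$

*Step 3: the estimate on one window.* Fix $\alpha$. The support $[a,b]\subset(0,1)$ of $\chi_\alpha$ satisfies
$$\frac ab\cdot\frac{1-b}{1-a}=\varepsilon.$$
Both factors are at most $1$, so both are at least $\varepsilon$, as Lemma 4 requires.

Let $M=\sup\psi_\alpha$, which is finite because $u$ is bounded. The function $\psi_\alpha\circ Q$ equals $0$ on $(0,a]$ and $M$ on $[b,1)$. If $M>0$, Lemma 4 applied to $(\psi_\alpha\circ u)/M$ provides a number $m$ such that
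$$\int_a^b(\psi_\alpha\circ Q-m)^2dt=\int(\psi_\alpha\circ u-m)^2d\mu-am^2-(1-b)(M-m)^2\le C\,\mathcal E_\mu(\psi_\alpha\circ u).$$
If $M=0$, the same holds with $m=0$. Now $H_\alpha'$ is supported in $[a,b]$ and has integral zero. By (3.3) and the Cauchy–Schwarz inequality,
$$\int\psi_\alpha'(s)H_\alpha(F(s))\,ds=-\int_a^b(\psi_\alpha\circ Q-m)H_\alpha'\,dt\le\Big(C\,\mathcal E_\mu(\psi_\alpha\circ u)\int_0^1H_\alpha'^2\Big)^{1/2}.$$

*Step 4: averaging.* Integrate over $\alpha$ and apply the Cauchy–Schwarz inequality again. By (3.5) and (3.6),
$$\mathrm{Var}_\mu(u)^2\le C\,\mathcal E_\mu(u)\Big(1+\frac{4\pi^2}{\ell^2}\Big)\mathrm{Var}_\mu(u).\qquad\square$$

### 3.3 General results

**Theorem 1.** *Let $\mu$ be log-concave on $\mathbb R^n$ and let $p\in(0,1)$. Every probability measure $\nu$ with $p\nu\le\mu$ satisfies*
$$C_P(\nu)\ \ge\ \Big(1+\frac{4\pi^2}{\log^2(1-p)}\Big)^{-1}C_P(\mu).$$
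*This applies in particular to $\nu=\mu_{|A}$ for any Borel set $A$ of mass $p$. For every $n$ and $p$, equality holds for some log-concave $\mu$ and some half-space $A$.*

*Proof.* Put $\varepsilon=1-p$. We may assume that $C_P(\nu)<\infty$.

Suppose first that $\mu$ is regular, and write $\mu=p\nu+\varepsilon\nu'$, where $\nu'$ is a probability measure. Since $\nu\le\mu/p$, the measure $\nu$ has a density, and its Poincaré inequality extends to $\mathcal F$ by approximation. For $f\in\mathcal F$ and $c=\int f\,d\nu$,
$$\int(f-c)^2d\mu=p\,\mathrm{Var}_\nu(f)+\varepsilon\int(f-c)^2d\nu'\le C_P(\nu)\,\mathcal E_\mu(f)+\varepsilon\max(c,1-c)^2.$$
This is $(P_{C,\varepsilon})$ with $C=C_P(\nu)$ and $\sigma=\nu$. Proposition 2 gives the inequality.

In general we have $p\,\nu*\gamma_t\le\mu*\gamma_t$. The regular case and Lemma 1 give $\kappa(p)\,C_P(\mu*\gamma_t)\le C_P(\nu)+t$, and we let $t\to0$.

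For equality when $n=1$, take $\mu=\mu_e$ and $A=\{x\le\log(1/\varepsilon)\}$. By (2.1), the two constants are $4$ and $4\kappa(p)$. When $n\ge2$, take the product with $\gamma_t$ on $\mathbb R^{n-1}$, where $t\le4\kappa(p)$. This changes neither constant. $\square$

**Corollary 1.** *Fix $p\in(0,1)$. As $\mu$ ranges over log-concave laws on the line and $I$ over intervals of mass $p$, the set of values of $C_P(\mu_{|I})/C_P(\mu)$ is exactly $[\kappa(p),1]$.*

*Proof.* The two bounds are Theorem 1 and [14, Lemma 4]. The intervals of $\mu_e$-mass $p$ in $\mathbb R^+$ take every length from $-\log(1-p)$ to $+\infty$. By (2.1), the bounded ones give all ratios in $[\kappa(p),1)$. The unbounded one gives a translate of $\mu_e$, with ratio $1$. $\square$

### 3.4 Symmetric settings

On the line, symmetry improves the lower bound as well as the upper bound. The double exponential law becomes extremal.

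**Theorem 2.** *Let $\mu$ be an even log-concave law on $\mathbb R$, and let $I=[-b,b]$ have mass $p\in(0,1)$. Let $\omega$ solve (2.2) with $\ell=-\log(1-p)$, and put $\kappa_s(p)=(1+4\omega^2)^{-1}$. Then*
$$\frac{p^2}{\pi^2}\ \le\ \kappa_s(p)\ \le\ \frac{C_P(\mu_{|I})}{C_P(\mu)}\ \le\ p^2.$$
*The ratio equals $\kappa_s(p)$ for the double exponential law and $p^2$ for the uniform law. Moreover $\kappa_s(p)\sim p^2/\pi^2$ as $p\to0$.*

The last inequality is [14, Lemma 6], and the rest is proved in the Appendix. We do not know the optimal factor for even measures and symmetric sets in higher dimension.

## 4 Continuity of Poincaré constants

### 4.1 Total variation

Write $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. We now drop the assumption that $\nu$ is dominated by a multiple of $\mu$. The proof adds a smoothing step by the diffusion semigroup, as in [11] and [7].

**Theorem 3.** *Let $\mu$ be log-concave on $\mathbb R^n$, and let $\nu$ be any probability measure with $d_{TV}(\mu,\nu)\le\delta$, where $0<\delta<1$. Then*
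$$C_P(\mu)\le\Phi(\delta)\,C_P(\nu),\qquad\Phi(\delta):=\inf_{\delta<\varepsilon<1}\ \frac{\varepsilon}{\varepsilon-\delta}\Big(1+\frac{4\pi^2}{\log^2\varepsilon}\Big).$$
*Consequently, as $\delta\to0$ and uniformly in $n$,*
$$\sup\big|\log C_P(\mu)-\log C_P(\nu)\big|=\frac{4\pi^2+o(1)}{\log^2\delta},$$
*where the supremum is over log-concave $\mu,\nu$ on $\mathbb R^n$ with $d_{TV}(\mu,\nu)\le\delta$.*

*Proof.* Convolving both measures with a Gaussian does not increase their distance. By Lemma 1, we may therefore assume that $\mu$ is regular, that $\nu$ has a density, and that $C=C_P(\nu)\in(0,\infty)$.

Let $(P_t)$ be the Markov semigroup generated by $\mathcal L$, which is symmetric in $L^2(\mu)$. Since $V$ is convex, the reverse local Poincaré inequality [1, Theorem 4.7.2] gives
$$2t\,|\nabla P_tf|^2\le P_t(f^2)-(P_tf)^2$$
for bounded $f$. So for $f\in\mathcal F$, the function $g=P_tf$ is a $[0,1]$-valued test function with $|\nabla g|^2\le1/(8t)$. It has the same $\mu$-mean as $f$. By the spectral theorem,
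$$\mathcal E_\mu(g)\le\mathcal E_\mu(f),\qquad\mathrm{Var}_\mu(f)-\mathrm{Var}_\mu(g)\le2t\,\mathcal E_\mu(f).$$

Put $c=\int g\,d\nu$. Then $c=\int f\,d\sigma$, where $\sigma$ is the probability measure with density $P_t(d\nu/d\mu)$ with respect to $\mu$. Let $m=\max(c,1-c)\ge1/2$. We use twice that $|\int k\,d\mu-\int k\,d\nu|\le\delta\sup k$ for $k\ge0$:
$$\begin{aligned}\int(f-c)^2d\mu&\le2t\,\mathcal E_\mu(f)+\int(g-c)^2d\mu\\&\le2t\,\mathcal E_\mu(f)+C\,\mathcal E_\nu(g)+\delta m^2\\&\le(C+2t)\,\mathcal E_\mu(f)+\frac{C\delta}{8t}+\delta m^2\\&\le(C+2t)\,\mathcal E_\mu(f)+\delta\Big(1+\frac C{2t}\Big)m^2.\end{aligned}$$
With $2t=C\delta/(\varepsilon-\delta)$, this is $(P_{C',\varepsilon})$ for $C'=C\varepsilon/(\varepsilon-\delta)$. Proposition 2 gives the first claim.

For small $\delta$, the choice $\varepsilon=\delta\log^3(1/\delta)$ gives $\Phi(\delta)\le1+(4\pi^2+o(1))/\log^2\delta$. When both measures are log-concave their roles can be exchanged, which bounds the supremum from above. Conversely, the equality case of Theorem 1 with $p=1-\delta$ is a pair of log-concave measures at distance $\delta$ whose constants have ratio $1+4\pi^2/\log^2\delta$. $\square$

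### 4.2 Weak Poincaré inequalities

**Corollary 2.** *If a log-concave measure $\mu$ satisfies (2.3) for all test functions, for one pair $C>0$ and $s\in(0,1/4)$, then*
$$C_P(\mu)\le\Big(1+\frac{4\pi^2}{\log^2(4s)}\Big)C.$$
*No factor smaller than $1+4\pi^2/\log^2s$ is valid for all such $\mu$ and $C$.*

*Proof.* By Lemma 1 we may assume that $\mu$ is regular. Since $4\max(c,1-c)^2\ge1$, inequality (2.3) implies $(P_{C,4s})$ with $\sigma=\mu$, and Proposition 2 applies.

For the second claim, split $\mu_e$ at the point $\log(1/s)$, as in the proof of Theorem 1. This shows that $\mu_e$ satisfies (2.3) with $C=4\kappa(1-s)$. $\square$

This improves both the constant and the range in [7, Theorem 2.29]. The range cannot be extended, since every measure satisfies (2.3) with $s=1/4$ and any $C$.

## 5 Applications

### 5.1 Screening with truncated inputs

Table 1 shows how much a truncation can lower the constant in (1.1) for a log-concave input.

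| Retained mass $p$ | $0.5$ | $0.9$ | $0.99$ | $1-10^{-6}$ |
|---|---|---|---|---|
| General case, $\kappa(p)$ | 0.012 | 0.118 | 0.349 | 0.829 |
| Symmetric case, $\kappa_s(p)$ | 0.037 | 0.235 | 0.491 | 0.862 |

*Table 1: Smallest possible values of $C_P(\mu_{|I})/C_P(\mu)$, rounded.*

Conversely, suppose that the constant of a log-concave law is known only on a bounded interval $I$ of mass $p$, for instance from the numerical method of [14]. Then
$$C_P(\mu_{|I})\le C_P(\mu)\le\Big(1+\frac{4\pi^2}{\log^2(1-p)}\Big)C_P(\mu_{|I}),$$
and the right-hand side can be used in (1.1) for the untruncated input. Theorem 3 gives a similar guarantee when the constant is computed for a fitted law close to $\mu$ in total variation.

The convergence can be very slow. To guarantee $C_P(\mu)\le1.01\,C_P(\mu_{|I})$ from log-concavity and the mass alone, it is necessary and sufficient that
$$1-p\le e^{-20\pi}\approx5\cdot10^{-28}.$$
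This is a worst case, and lighter tails can behave much better. For the standard normal law on $[-3,3]$, Theorem 2 places the constant between $0.59$ and $0.995$, while the value computed in [14] is $0.976$.

### 5.2 Neumann eigenvalues of convex bodies

For a bounded Lipschitz domain $A$, let $\lambda_1(A)$ be the first positive Neumann eigenvalue of the Laplacian. It is the inverse of the Poincaré constant of the uniform law on $A$.

**Corollary 3.** *Let $K\subset\mathbb R^n$ be a convex body, and let $A\subset K$ be a Lipschitz domain with $|A|=p|K|$, where $0<p<1$. Then*
$$\lambda_1(A)\le\Big(1+\frac{4\pi^2}{\log^2(1-p)}\Big)\lambda_1(K).$$
*For each $p$, this is the best constant independent of $n$, even among convex $A$.*

*Proof.* The inequality is Theorem 1. For sharpness, consider the cone
$$K_n=\{(x,z)\in[0,n]\times\mathbb R^{n-1}:|z|\le(1-x/n)/n\},$$
and let $A_n=K_n\cap\{x\le b_n\}$ have relative volume $p$. Under the uniform law on $K_n$, the coordinate $x$ has density $(1-x/n)^{n-1}$, which tends to $e^{-x}$ locally uniformly. Hence $b_n\to-\log(1-p)$, and test functions of $x$ give $\limsup\lambda_1(K_n)\le1/4$.

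Let $m_n$ be the law of $x$ on $A_n$. By bounded perturbation and (2.1), $C_P(m_n)\to4\kappa(p)$. Take the product of $m_n$ with the uniform law on the ball of radius $1/n$ in $\mathbb R^{n-1}$. The map $(x,z)\mapsto(x,(1-x/n)z)$ sends this product to the uniform law on $A_n$, and is $(1+n^{-2})$-Lipschitz on its support. The Poincaré constant of the ball is at most its squared diameter, so it tends to $0$. Therefore $\liminf\lambda_1(A_n)\ge1/(4\kappa(p))$. $\square$

## Appendix

*Proof of Lemma 1.* (1) Put $r=t/2$. By Prékopa's theorem, $\mu*\gamma_r=e^{-V_1}dx$ with $V_1$ smooth and convex. Write $\mu*\gamma_t=e^{-V}dx$. Differentiating under the integral sign gives
$$\nabla^2V(y)=r^{-1}\mathrm{Id}-r^{-2}\,\mathrm{Cov}(m_y),\qquad m_y(dx)\propto e^{-V_1(x)-|x-y|^2/(2r)}dx.$$
For a unit vector $e$, the Brascamp–Lieb variance inequality [5] gives
$$\mathrm{Var}_{m_y}(\langle x,e\rangle)\le\int\big\langle(\nabla^2V_1+r^{-1}\mathrm{Id})^{-1}e,e\big\rangle\,dm_y\le r.$$
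The second inequality is strict unless $\nabla^2V_1\,e$ vanishes identically. In that case $V_1$ would be affine on every line parallel to $e$, contradicting the integrability of $e^{-V_1}$. So $\nabla^2V(y)$ is positive definite.

The bound on $C_P(\mu)$ follows by letting $t\to0$ in the Poincaré inequality for a fixed test function.

(2) Let $X\sim\nu$ and $Z\sim\gamma_t$ be independent. Then
$$\mathrm{Var}f(X+Z)=\mathbb E\,\mathrm{Var}\big(f(X+Z)\mid Z\big)+\mathrm{Var}\,\mathbb E\big(f(X+Z)\mid Z\big).$$
Bound the first term by (2.3). Since $C_P(\gamma_t)=t$, Jensen's inequality bounds the second by $t\,\mathbb E|\nabla f(X+Z)|^2$. $\square$

*Proof of Theorem 2.* Put $C=C_P(\mu_{|I})$.

*Change of variable.* For $x\ge0$ in the interior of the support, let $Y(x)=-\log\big(2\mu((x,\infty))\big)$. This function is $C^1$, with $Y(0)=0$, $Y'(0)>0$ and $Y(b)=\ell$. It is convex, because the tail function of a log-concave law is log-concave. It maps $\mu_{|\mathbb R^+}$ to $e^{-y}dy$. The weight $w=(Y'\circ Y^{-1})^2$ is non-decreasing on $\mathbb R^+$.

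Applied to odd functions, the Poincaré inequality on $I$ gives
$$\int_0^\ell g^2e^{-y}dy\le C\int_0^\ell w\,g'^2e^{-y}dy$$
for Lipschitz $g$ with $g(0)=0$. For $s>-\ell$, let $I_s=[\max(s,0),s+\ell]$. It follows that
$$\int_{I_s}g^2e^{-y}dy\le C\int_{I_s}w\,g'^2e^{-y}dy\tag{A.1}$$
whenever $g$ is Lipschitz and vanishes at the left end of $I_s$. Indeed, for $s\ge0$ we translate and use that $w$ is non-decreasing. For $s<0$ we extend $g$ by a constant to $[0,\ell]$.

For a test function $\varphi$, we have $\mathrm{Var}_\mu(\varphi)\le\int(\varphi-\varphi(0))^2d\mu$, and the two half-lines can be treated separately. It therefore suffices to prove that
$$N:=\int_0^\infty f^2e^{-y}dy\le(1+4\omega^2)\,C\int_0^\infty w\,f'^2e^{-y}dy\tag{A.2}$$
for bounded Lipschitz $f$ with $f(0)=0$.

*Averaging.* Let $G(y)=\int_y^\infty f(z)e^{-z}dz$, which is $O(e^{-y})$, and let $B=\int_0^\infty G^2e^y\,dy$. Integrations by parts give
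$$N=\int_0^\infty f'G=\int_0^\infty G'^2e^y,\qquad\int_0^\infty GG'e^y=-\frac{G(0)^2+B}2.$$
Expanding $\int_0^\infty(G'+G/2)^2e^y\ge0$, we obtain
$$B+2G(0)^2\le4N.\tag{A.3}$$

On $[0,\ell]$, let $\chi(z)$ be the multiple of $\sin(\omega(\ell-z))$ with $\int_0^\ell\chi^2=1$, and put $\beta=\chi(0)^2$. Equation (2.2) says that $\chi'(0)=\chi(0)/2$. Since $\chi(\ell)=0$,
$$\int_0^\ell\chi\chi'=-\frac\beta2,\qquad\int_0^\ell\chi'^2=\omega^2-\frac\beta2.$$
In particular $\beta\le2\omega^2$.

On $I_s$, let $H_s(y)=\chi(y-s)G(y)$, and let $g_s$ be the primitive of $\chi(y-s)f'(y)$ that vanishes at the left end. Since $H_s$ vanishes at the right end,
$$N=\int_{-\ell}^\infty\int_{I_s}g_s'H_s\,dy\,ds=-\int_{-\ell}^\infty\int_{I_s}g_sH_s'\,dy\,ds.$$
By the Cauchy–Schwarz inequality and (A.1), $N^2\le R\,C\int_0^\infty wf'^2e^{-y}dy$, where
$$\begin{aligned}R&=\int_{-\ell}^\infty\int_{I_s}H_s'^2e^y\,dy\,ds\\&=N-\beta\int_0^\infty GG'e^y+\Big(\omega^2-\frac\beta2\Big)B\\&=N+\frac\beta2G(0)^2+\omega^2B.\end{aligned}$$
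By $\beta\le2\omega^2$ and (A.3), $R\le(1+4\omega^2)N$. This proves (A.2).

*The remaining claims.* Equality for $\mu_{de}$ follows from (2.1), and equality for the uniform law follows by scaling.

The distribution function of $\mu_{de\,|[-\ell,\ell]}$ is $\frac1{2p}$-Lipschitz. It maps this measure to the uniform law on $[0,1]$, whose constant is $\pi^{-2}$. Hence $\pi^{-2}\le4\kappa_s(p)/(2p)^2$, which is the first inequality of the theorem.

Finally, (2.2) reads $\ell\omega+\arctan(2\omega)=\pi$. As $p\to0$ we have $\ell\sim p$ and $\ell\omega\to\pi/2$, so $\kappa_s(p)\sim p^2/\pi^2$. $\square$
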